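# The Exact LP Gap of Hierarchical Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical network design (HND) problem asks for a cheapest spanning tree of an undirected graph when the tree path between two given nodes must be built to a more expensive grade. We study the linear program that links an exact relaxation for the tree to an exact relaxation for the path. When the higher grade costs r times the lower grade on every edge, Balakrishnan, Magnanti, and Mirchandani bounded the ratio of the optimal value to the LP value by 4/3 and conjectured that this bound is not tight. We prove their conjecture and show that the worst-case ratio over all r is exactly (6−√2)/4 ≈ 1.1464. For each r between 1 and 2 the worst-case ratio is exactly 1 + (r−1)/(2r²−1), and for larger r it is at most 1 + (r−1)/(r²+3r−3). Two examples complete the picture. When the two costs are unrelated, the worst-case HND ratio is exactly 2. When costs are proportional but the overlay need not be a path, the bound 4/3 cannot be improved.

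## Introduction

A planner who builds a road or cable network must often reach every location at a basic grade and also join two major centers by a trunk route of a higher grade. Either task alone is easy: one is a minimum spanning tree problem, the other is a shortest path problem, and each has an exact linear programming description. The difficulty comes from requiring the trunk route to lie inside the tree. Once the two linear programs are linked, a mixture of paths can fit inside a mixture of trees more cheaply than any one path fits inside one tree.

This paper determines how much cheaper the mixture can be. Earlier analysis bounds the linear program from below by discarding constraints. We keep the linking constraints and show that whatever the fractional path saves must be reflected in the cost of the fractional tree that contains it.

## 1. Problem definition and overview

Let G = (N,E) be a connected undirected graph with two **primary nodes**, 1 and 2. Edge e has a **secondary cost** $a_e\ge0$ and a **primary cost** $c_e\ge a_e$. A design is a spanning tree that pays primary costs on its 1-to-2 path and secondary costs elsewhere. The HND problem (Current, ReVelle, and Cohon [1986]) is to find a design of minimum cost $Z^*$. Costs are **proportional** if $c=ra$ for a scalar $r\ge1$, and **unrelated** if we make no such assumption. For a vector g and an edge set F, we write $g(F)=\sum_{e\in F}g_e$.

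Let $\mathcal X$ consist of the vectors that dominate a convex combination of spanning trees. Let $\mathcal Y$ consist of those that dominate a convex combination of 1-to-2 paths. We study the following relaxation.

**Problem [LP]**

$$Z^{LP}=\min\{\,ax+(c-a)y:\ x\in\mathcal X,\ y\in\mathcal Y,\ y\le x\,\}.\tag{1.1}$$

A tree or path relaxation that is exact for all nonnegative costs lies inside $\mathcal X$ or $\mathcal Y$, respectively. Our upper bounds therefore hold for every choice of exact subproblem formulations. Our examples use only convex combinations of actual trees and paths, so they too apply to every such choice.

Let ν(r) be the supremum of $Z^*/Z^{LP}$ over instances with proportional costs, cost ratio r, and $Z^{LP}>0$. The closest earlier work is Balakrishnan, Magnanti, and Mirchandani [1996], which we call BMM and cite by the numbering of its 1994 working paper. BMM treat a general class of *overlay optimization* problems. For exact subproblem relaxations, their Theorem 2 and its proof give the bound

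$$1+\frac{r-1}{r^2-r+1}\ \le\ \frac43 .\tag{1.2}$$

They exhibit HND instances whose ratios approach 8/7 at r = 2 and $(5+2\sqrt2)/(4+2\sqrt2)=(6-\sqrt2)/4$ at $r=1+1/\sqrt2$. They conjecture that 4/3 is not tight for HND.

Section 2 proves that

$$\nu(r)=1+\frac{r-1}{2r^2-1}\quad(1\le r\le2),\qquad \nu(r)\le1+\frac{r-1}{r^2+3r-3}\quad(r>2).$$

Thus both BMM examples are worst possible for their cost ratios, and the second is worst possible overall. Section 3 shows that the improvement depends on both of our assumptions. For HND with unrelated costs, BMM left the worst-case ratio between 3/2 and 2, and we show that it is 2. For general overlays on a spanning tree, we show that (1.2) is tight for every r.

Other work on this family of models includes reduction tests for HND (Duin and Volgenant [1989]), formulations and heuristics for more than two primary nodes (Balakrishnan, Magnanti, and Mirchandani [1994]), and heuristics for more than two grades (Mirchandani [1996]; Charikar, Naor, and Schieber [2004]; Ahmed et al. [2018]). We know of no previous improvement of (1.2) for the HND relaxation.

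Our proof borrows two standard devices. The first measures the spanning tree cost saved by a contraction through bottleneck edges, as in Steiner tree approximation (Zelikovsky [1993]; Byrka et al. [2013]). The second is a randomly shifted geometric sequence of thresholds. Charikar et al. [2004] apply such a sequence to service grades, and Li et al. [2026] apply shifted thresholds to spanning tree clusters. The new ingredients are a node labeling obtained from Brouwer's fixed point theorem and two inequalities, one for paths and one for trees, expressed in terms of that labeling.

## 2. LP Analysis of the HND Problem with Proportional Costs

If r = 1, then $Z^*$ is the cost of a minimum spanning tree (MST) and there is no gap. So assume r > 1. Adding the bounds $x\le1$ does not change $Z^{LP}$, and hence $Z^*$ and $Z^{LP}$ are both continuous in a. For the upper bound we may therefore assume that every $a_e$ is positive.

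We use the constants

$$t=r-1,\qquad \delta=\tfrac12\min\{r,2\},\qquad W=2+2\delta,\qquad \kappa=r+W+\frac1t .$$

They satisfy

$$\delta\le1,\qquad 2\delta\le r,\qquad W\ge3,\qquad 2W\le\kappa+1.\tag{2.1}$$

The last inequality holds because $\kappa+1-2W=t+1/t-2\delta\ge0$. Our goal is to prove $Z^*\le(1+1/\kappa)Z^{LP}$.

The argument runs as follows. A path saves tree cost each time it reaches a new cluster of cheaply connected nodes, but the LP can also profit when a path returns to a cluster. We place the nodes on a line so that such returns appear as overlaps between clusters, and we give each edge a credit that measures overlap. We then show that a path with a large unearned saving must carry a large credit, and that a cheap tree cannot.

### 2.1 Clusters and the cost of completing a path

For $\tau\ge0$, the **τ-clusters** are the node sets of the components of the graph $(N,\{e:a_e\le\tau\})$. Let n(τ) be their number. An MST has exactly n(τ)−1 edges that cost more than τ, so its cost is

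$$M=\int_0^\infty (n(\tau)-1)\,d\tau .$$

Let β(u,v) be the smallest τ for which u and v share a τ-cluster. Then $\beta(u,v)\le\max\{\beta(u,w),\beta(w,v)\}$, and every path between distinct nodes u and v has an edge of cost at least β(u,v). For an edge e = uv, put $\beta_e=\beta(u,v)$, so that $0<\beta_e\le a_e$. We call e a **τ-edge** if $\beta_e>\tau$, that is, if it joins two different τ-clusters.

Suppose a 1-to-2 path P meets $k_P(\tau)$ of the τ-clusters. Contracting P leaves $n(\tau)-k_P(\tau)+1$ clusters at threshold τ. Completing P by an MST of the contracted graph therefore gives

$$Z^*\le M+r\,a(P)-\int_0^\infty (k_P(\tau)-1)\,d\tau .\tag{2.2}$$

### 2.2 Node labels and an upper bound on the optimal value

Given labels $\pi:N\to\mathbb R$, let $I_\tau(v)$ be the smallest closed interval that contains all labels in the τ-cluster of v. Direct an edge e from u to v, and let $\tau<\beta_e$. At threshold τ, the arc (u,v) has

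- a **head flag** if $\min I_\tau(v)\le\pi(u)-\beta_e$;
- a **tail flag** if $\max I_\tau(u)\ge\pi(v)+\beta_e$.

Define

$$L(u,v)=\tfrac12\int_0^{\beta_e}(\text{number of flags of }(u,v)\text{ at }\tau)\,d\tau .$$

We seek labels, with $\Pi:=\pi(2)$, such that

$$0=\pi(1)\le\pi(v)\le\Pi\quad\text{for all nodes }v,\tag{2.3}$$

$$t\,(\pi(v)-\pi(u))\le r a_e-\beta_e+L(u,v)\quad\text{for all arcs }(u,v),\tag{2.4}$$

$$Z^*\le M+t\,\Pi .\tag{2.5}$$

The flags depend on the labels, so we use a fixed point argument.

*Step 1: A smoothed fixed point.* Fix ε > 0. Let g(z) equal 0 for $z\le-\varepsilon$, equal 1 for $z\ge0$, and be linear in between. Put

$$L^\varepsilon(u,v)=\tfrac12\int_0^{\beta_e}\Big[g\big(\pi(u)-\beta_e-\min I_\tau(v)\big)+g\big(\max I_\tau(u)-\pi(v)-\beta_e\big)\Big]d\tau .$$

Give arc (u,v) the length $(ra_e-\beta_e+L^\varepsilon(u,v))/t$. This length is continuous in π and lies between $a_e$ and $ra_e/t$. Let d(v) be the resulting distance from node 1 to v.

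The map that sends π to the labels $\min\{d(v),d(2)\}$ is a continuous map of the cube $[0,\,r\,a(E)/t]^N$ into itself. By Brouwer's theorem it has a fixed point π. This point satisfies (2.3), and it satisfies (2.4) with $L^\varepsilon$ in place of L.

*Step 2: The fixed point satisfies (2.5).* Let P be a shortest directed 1-to-2 path. On P the labels equal the distances, so each arc e of P raises the label by at least $a_e$.

Let e = (u,v) be a τ-edge of P, and suppose that the τ-cluster of v contains an earlier node w of P. Since $\beta(w,v)\le\tau<\beta_e$, we have $\beta(w,u)\ge\beta_e$. The part of P from w to u thus has an edge of cost at least $\beta_e$, and so $\pi(w)\le\pi(u)-\beta_e$. Hence the first g term equals 1. In the same way, the second g term equals 1 if the τ-cluster of u contains a later node of P.

Among the τ-edges of P, exactly $k_P(\tau)-1$ enter a cluster not visited before, and exactly $k_P(\tau)-1$ leave a cluster that is not visited again. The number of τ-edges of P integrates to β(P). Consequently,

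$$L^\varepsilon(P)\ge\beta(P)-\int_0^\infty(k_P(\tau)-1)\,d\tau .$$

Since $t\Pi=r\,a(P)-\beta(P)+L^\varepsilon(P)$, inequality (2.2) gives (2.5).

*Step 3: Removing the smoothing.* Let ε tend to 0 along a sequence whose fixed points converge, and call the limit π. Conditions (2.3) and (2.5) pass to the limit. If a flag is absent for π, its defining inequality fails strictly, so the corresponding g term is eventually zero. Hence $\limsup L^\varepsilon(u,v)\le L(u,v)$, which gives (2.4).

*Step 4: Spacing of the labels.* Let p < p′ be consecutive values among the labels of a τ-cluster C. Among the edges inside C that join a label at most p to a label at least p′, choose a cheapest one, e = uv, with $\pi(u)\le p$. Then $a_e\le\tau$.

At every threshold below $a_e$, the cluster of u has all its labels at most p, and the cluster of v has all its labels at least p′. So $\beta_e=a_e$ and (u,v) never has a flag. By (2.4), $p'-p\le\pi(v)-\pi(u)\le a_e\le\tau$.

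We have proved the following result.

**Lemma 1:**
*There are labels π that satisfy (2.3)–(2.5). Under these labels, consecutive label values within any τ-cluster differ by at most τ.*

We fix such labels until the end of Section 2.6.

### 2.3 Edge credits

Consider an edge e = uv, named so that $\pi(u)\le\pi(v)$. Write $\beta=\beta_e$ and $p=\pi(v)$, and let |·| denote length. For $0\le\tau<\beta$, the **overlap** of e is

$$O_\tau(e)=I_\tau(u)\cap I_\tau(v).$$

We measure it by four quantities:

$$\begin{aligned}
\phi^{0}_e(\tau)&=\beta\ \text{ if }O_\tau(e)\ne\emptyset,\text{ and }0\text{ otherwise},\\
\phi^{\rm mid}_e(\tau)&=|O_\tau(e)\cap[p-\beta,\,p]|,\\
\phi^{\rm low}_e(\tau)&=\min\{\beta,\ |O_\tau(e)\cap(-\infty,\,p-\beta]|\},\\
\phi^{\rm up}_e(\tau)&=\min\{\beta,\ |O_\tau(e)\cap[p,\,\infty)|\}.
\end{aligned}$$

Clusters grow with τ, so all four are nondecreasing. Put

$$q_e=\phi^0_e+\phi^{\rm mid}_e+\delta\,(\phi^{\rm low}_e+\phi^{\rm up}_e).$$

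Since $\delta\le1$, we have

$$q_e(\tau)\le W\beta,\qquad q_e(\tau)\le\beta+|O_\tau(e)|,\qquad q_e(\tau)=0\ \text{ if }O_\tau(e)=\emptyset.\tag{2.6}$$

Let $\hat\tau=\beta\,2^{-U}$, with U uniform on (0,1]. The **credit** of e is $Q_e=\mathbb E\,q_e(\hat\tau)\ge0$. It does not depend on any choice of path or tree.

To bound credits from below, we need an averaging fact. Scale so that β = 1. Let φ be nonnegative and nondecreasing on [0,1), and suppose that $\phi(\tau)\ge\min\{1,2\tau\}$ on a measurable set S. Put $s_1=|S\cap[0,\frac12)|$ and $s_2=|S\cap[\frac12,1)|$.

By monotonicity, $\phi\ge2s_1$ on $[\frac12,1)$ and $\phi\ge1$ on $(1-s_2,1)$. The variable $\hat\tau$ always lies in the first interval. It lies in the second with probability $\lambda=-\log_2(1-s_2)\ge s_2$. Therefore

$$\mathbb E\,\phi(\hat\tau)\ge 2s_1(1-\lambda)+\lambda\ge s_1+s_2 .$$

The last inequality is linear in $s_1$ and holds at both $s_1=0$ and $s_1=\frac12$. Undoing the scaling, we obtain:

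**Lemma 2:**
*If φ is nonnegative and nondecreasing on $[0,\beta)$, and $\phi(\tau)\ge\min\{\beta,2\tau\}$ on a measurable set $S\subseteq[0,\beta)$, then $\mathbb E\,\phi(\hat\tau)\ge|S|$.*

### 2.4 A lower bound on the credit of a path

Let P be any 1-to-2 path, directed away from node 1. For an arc e = (u,v) of P, let $H_e$ be the largest label on P up to and including u. We say that e **advances** if $\pi(v)\ge H_e+\beta_e$.

By (2.3), the increments $\max\{0,\pi(v)-H_e\}$ sum to Π. If e does not advance, t times its increment is at most $t\beta_e\le ra_e-\beta_e$. If e advances, its increment is at most π(v)−π(u), and (2.4) applies. Hence

$$t\Pi-r\,a(P)+\beta(P)\ \le\sum_{(u,v)\text{ advances}}L(u,v).\tag{2.7}$$

Fix τ. The **type** of a τ-edge of P is its number of flags if it advances, and 0 if it does not. Let $m_0,m_1,m_2$ count the τ-edges of each type.

An advancing arc (u,v) has $\pi(u)\le p-\beta$, in the notation of Section 2.3. Its flags therefore imply

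$$\begin{aligned}
\text{head flag:}\quad& I_\tau(v)\supseteq[\pi(u)-\beta,\ p]\supseteq[p-2\beta,\ p],\\
\text{tail flag:}\quad& I_\tau(u)\supseteq[\pi(u),\ p+\beta]\supseteq[p-\beta,\ p+\beta].
\end{aligned}\tag{2.8}$$

In particular, $\phi^0_e(\tau)=\beta$ for edges of types 1 and 2, and $\phi^{\rm mid}_e(\tau)=\beta$ for edges of type 2.

Edges of type 2 need further credit. Give every τ-edge e of P a lower slot and an upper slot. The lower slot is **good** if $\phi_e^{\rm low}(\tau)\ge\min\{\beta_e,2\tau\}$, and the upper slot is good if $\phi_e^{\rm up}(\tau)\ge\min\{\beta_e,2\tau\}$. Let γ be the number of good slots. We claim that

$$2m_2\le2m_0+\gamma .\tag{2.9}$$

To prove the claim, we assign two slots to each type 2 edge e = (u,v). Every assigned slot will either be good or belong to an edge of type 0. Both lines of (2.8) apply to e.

**First slot.** Let e′ = (u′,v′) be the preceding τ-edge of P, if there is one. Write $p'=\pi(v')$ and $\beta'=\beta_{e'}>\tau$. Then $I_\tau(v')=I_\tau(u)$ and $p'\le H_e\le p-\beta$.

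*Case 1a: e′ does not exist.* Node 1 lies in the cluster of u, so $I_\tau(u)$ reaches down to the smallest label. The overlap of e then contains $[p-2\beta,\,p-\beta]$. Assign the lower slot of e, which is good.

*Case 1b: e′ advances and has a head flag.* By (2.8) for e′, the interval $I_\tau(u)$ contains $p'-2\beta'\le p-\beta-2\tau$. The overlap of e thus contains an interval of length $\min\{\beta,2\tau\}$ that ends at $p-\beta$. Assign the lower slot of e, which is good.

*Case 1c: otherwise.* The edge e′ has type 0 or 1. Assign its upper slot. If its type is 1, it advances and has a tail flag, so $I_\tau(u')\supseteq[p',\,p'+\beta']$. Also, $I_\tau(v')$ contains both $p'$ and $p+\beta\ge p'+2\tau$. The slot is then good.

**Second slot.** Let e″ = (u″,v″) be the next τ-edge of P, if there is one. Write $p''=\pi(v'')$ and $\beta''=\beta_{e''}>\tau$. Then $I_\tau(u'')=I_\tau(v)$ and $H_{e''}\ge p$.

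*Case 2a: e″ does not exist.* Node 2 lies in the cluster of v, so $I_\tau(v)$ reaches up to the largest label. The overlap of e then contains $[p,\,p+\beta]$. Assign the upper slot of e, which is good.

*Case 2b: e″ advances and has a tail flag.* The interval $I_\tau(v)$ contains $p''+\beta''\ge p+2\tau$. The overlap of e thus contains an interval of length $\min\{\beta,2\tau\}$ that starts at p. Assign the upper slot of e, which is good.

*Case 2c: otherwise.* The edge e″ has type 0 or 1. Assign its lower slot. If its type is 1, it advances and has a head flag. Put $z=\max\{p,\pi(u'')\}$, so that $z\le H_{e''}\le p''-\beta''$. By (2.8) for e″ and for e,

$$I_\tau(v'')\supseteq[z-\beta'',\,z],\qquad I_\tau(u'')\supseteq[p-2\beta,\,z]\supseteq[z-2\tau,\,z].$$

The slot is then good.

No slot is assigned twice. The slots of a type 2 edge can be assigned only to that edge. For any other edge, the upper slot can go only to its successor and the lower slot only to its predecessor. This proves (2.9).

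Now $r+W=r+2+2\delta$ and $2\delta\le r$. Together with (2.9), these give

$$\begin{aligned}
(r+W)\left(\tfrac12m_1+m_2\right)&\le(r+1)m_1+(r+2)m_2+2\delta m_2\\
&\le r\,(m_0+m_1+m_2)+(m_1+m_2)+m_2+\delta\gamma .
\end{aligned}\tag{2.10}$$

Integrate (2.10) over τ. The left side becomes r+W times the right side of (2.7). The term $r(m_0+m_1+m_2)$ becomes $r\beta(P)$. To the remaining terms, an edge e contributes

$$|S^0_e|+|S^{\rm mid}_e|+\delta\,(|S^{\rm low}_e|+|S^{\rm up}_e|).$$

These four sets consist of the thresholds $\tau<\beta_e$ at which, respectively, e has positive type, e has type 2, its lower slot is good, and its upper slot is good. Lemma 2 applies to each set with the matching function $\phi_e$. The contribution of e is therefore at most $Q_e$, and we have the following bound.

**Lemma 3:**
*Every 1-to-2 path P satisfies*

$$(r+W)\,\big(t\Pi-r\,a(P)+\beta(P)\big)\le r\,\beta(P)+Q(P).$$

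### 2.5 An upper bound on the credit of a tree

Let T be any spanning tree of G. Set $T_0=T$ and let τ increase. Whenever clusters merge, discard edges so that the remaining set $T_\tau$ is a spanning tree on the contracted τ-clusters. Let $h_e$ be the threshold at which e is discarded. Then

$$T_\tau=\{e\in T:h_e>\tau\},\qquad h_e\le\beta_e,\qquad h(T)=\int_0^\infty(n(\tau)-1)\,d\tau=M.\tag{2.11}$$

In particular, $\beta(T)\ge M$.

Choose ξ uniformly from [0,1), and put $\tau_i=2^{i+\xi}$ for every integer i. An edge e of T has **level** i if $\tau_i<\beta_e\le\tau_{i+1}$. In that case write $\hat\tau_e=\tau_i$ and $O(e)=O_{\tau_i}(e)$. The variable $\hat\tau_e$ has the distribution used to define $Q_e$. Call e **selected** if $h_e>\hat\tau_e$ and $O(e)\ne\emptyset$. We first show that, for every ξ,

$$\sum_{e\text{ selected}}\big(h_e+|O(e)|\big)\le M-\Pi .\tag{2.12}$$

*Step 1: The covered part of a cluster's interval.* Fix i and a $\tau_{i+1}$-cluster C, with label interval I. Let $J_1,\dots,J_k$ be the label intervals of the $\tau_i$-clusters inside C. Let F be the set of selected edges of level i inside C.

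Since $F\subseteq T_{\tau_i}$, the set F is a forest on these k clusters. Root each of its trees, and add the intervals one at a time, parents before children. This gives

$$|J_1\cup\dots\cup J_k|\le\sum_{j=1}^k|J_j|-\sum_{e\in F}|O(e)|.\tag{2.13}$$

*Step 2: The uncovered part.* The rest of I consists of open intervals, which we call **holes**. By Lemma 1, no hole is longer than $\tau_{i+1}$. For $0\le\tau<\tau_{i+1}$, let η(τ) be the number of holes longer than τ. These holes split the nodes of C, by label, into η(τ)+1 nonempty groups.

Put $\sigma=\max\{\tau,\tau_i\}$, and let $n_C(\sigma)$ be the number of σ-clusters in C. We make three observations.

- Each σ-cluster in C lies within one group. This follows from the definition of a hole if $\sigma=\tau_i$, and from Lemma 1 if $\sigma=\tau$.
- Each edge of F has both ends in one group, because the two intervals it joins intersect.
- The edges of F with $h_e>\tau$ belong to $T_\sigma$, so they form a forest on the σ-clusters.

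That forest therefore has at least η(τ)+1 components, which means that

$$\eta(\tau)\le n_C(\sigma)-1-\#\{e\in F:h_e>\tau\}.$$

Fix an MST of G. Exactly $n_C(\sigma)-1$ of its edges inside C cost more than σ. Let $M_{i,C}$ be the total cost of its edges inside C whose costs lie in $(\tau_i,\tau_{i+1}]$. Every $e\in F$ has $h_e\le\tau_{i+1}$, so integrating over $0\le\tau<\tau_{i+1}$ shows that the holes have total length at most $M_{i,C}-h(F)$. Adding (2.13), we obtain

$$|I|-\sum_{j=1}^k|J_j|\le M_{i,C}-\sum_{e\in F}\big(h_e+|O(e)|\big).$$

Sum this inequality over all C and i. On the right, each MST edge and each selected edge appears exactly once. The left side telescopes to Π, because all intervals are points at small thresholds and [0,Π] is the only interval at large ones. This proves (2.12).

*Step 3: Comparison with the credits.* Fix $e\in T$. Let $X_e$ equal $h_e+|O(e)|$ if e is selected, and 0 otherwise. By (2.6),

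$$q_e(\hat\tau_e)-X_e\le\begin{cases}\beta_e-h_e&\text{if }\hat\tau_e<h_e,\\ W\beta_e&\text{if }\hat\tau_e\ge h_e.\end{cases}$$

Put $s=1-h_e/\beta_e$. The second case has probability $\lambda=\min\{1,-\log_2(1-s)\}$. We claim that

$$(1-\lambda)s+\lambda W\le2Ws .\tag{2.14}$$

If s = 0 then λ = 0, and if $s\ge\frac12$ then λ = 1. The claim is immediate in both cases. For $0<s\le\frac12$,

$$\frac{(3-s)\lambda}{s}=\frac1{\ln2}\Big(3+\sum_{j\ge1}\Big(\frac3{j+1}-\frac1j\Big)s^j\Big).$$

All coefficients are positive, so this expression is at most its value at $s=\frac12$, which is 5. The inequality $(3-s)\lambda\le5s$ rearranges to $(1-\lambda)s\le3(2s-\lambda)$. In particular $2s-\lambda\ge0$, so we may replace 3 by $W\ge3$. This proves (2.14).

It follows that $Q_e-\mathbb E X_e\le2W(\beta_e-h_e)$. Summing over T and using (2.11) and (2.12) establishes the next lemma.

**Lemma 4:**
*Every spanning tree T satisfies $\beta(T)\ge M$ and*

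$$Q(T)\le M-\Pi+2W\,(\beta(T)-M).$$

### 2.6 The LP characterization ratio

Let (x,y) be optimal for [LP]. After lowering y if necessary, we may assume that it is a convex combination of 1-to-2 paths. Define

$$w=\beta x-M,\qquad \Lambda=(ra-\beta)\,y,\qquad \Gamma=t\Pi-\Lambda .$$

Then $w\ge0$ by Lemma 4, and $\Lambda\ge t\,\beta y$ because $a\ge\beta$. Since $x\ge y$,

$$Z^{LP}=ax+t\,ay\ \ge\ \beta x+(a-\beta)y+t\,ay\ =\ M+w+\Lambda .\tag{2.15}$$

Lemma 4 extends by linearity to convex combinations of trees. It then extends to all of $\mathcal X$, because $Q_e\le2W\beta_e$. Thus $Qx\le M-\Pi+2Ww$.

Average Lemma 3 over the paths that make up y. The linking constraints give $Qy\le Qx$, so

$$(r+W)\,\Gamma\le r\,\beta y+Qy\le\frac rt\,\Lambda+M-\Pi+2Ww .$$

Substituting $\Pi=(\Gamma+\Lambda)/t$ yields $\kappa\Gamma\le M+\Lambda+2Ww$. By (2.5), (2.1), and (2.15),

$$Z^*\le M+\Lambda+\Gamma\le\Big(1+\frac1\kappa\Big)(M+\Lambda)+\frac{2W}{\kappa}\,w\le\Big(1+\frac1\kappa\Big)Z^{LP}.$$

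It remains to evaluate κ.

*Case 1: $r\le2$.* Here $\kappa=2t+4+1/t=(2r^2-1)/(r-1)$. Its minimum is $4+2\sqrt2$, attained at $t=1/\sqrt2$.

*Case 2: $r>2$.* Here $\kappa=t+5+1/t=(r^2+3r-3)/(r-1)$. This exceeds 7, and hence exceeds $4+2\sqrt2$.

Since $1+1/(4+2\sqrt2)=(6-\sqrt2)/4$, we have proved our main result.

**Theorem 1:**
*For every HND instance with proportional costs and cost ratio r,*

$$Z^*\le\Big(1+\frac{r-1}{2r^2-1}\Big)Z^{LP}\quad\text{if }1\le r\le2,$$

$$Z^*\le\Big(1+\frac{r-1}{r^2+3r-3}\Big)Z^{LP}\quad\text{if }r>2.$$

*In particular, $Z^*\le\frac{6-\sqrt2}{4}\,Z^{LP}$ for every $r\ge1$.*

### 2.7 Worst-case example

The matching example is the network of BMM's Section 2.3.3, which we scale for an arbitrary r > 1. Join nodes 1 and 2 by the paths 1–3–2 and 1–4–2, whose four edges each have secondary cost 1. Add a third path of k equal edges with total secondary cost $m=2+1/t$.

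Let y be the average of the two 2-edge paths. Let x be the average of two trees that both contain the k-edge path. One attaches nodes 3 and 4 to node 1, and the other attaches them to node 2. Then $y\le x$, so

$$Z^{LP}\le m+2+2t=2t+4+1/t.$$

A design that upgrades the k-edge path costs $rm+2=m+2t+3$. A design that upgrades a 2-edge path costs $2r+1+m-m/k=m+2t+3-m/k$. Letting k grow gives $\nu(r)\ge1+(r-1)/(2r^2-1)$. Combining this bound with Theorem 1, we obtain:

**Theorem 2:**
*For the HND problem with proportional costs, $\nu(r)=1+(r-1)/(2r^2-1)$ whenever $1\le r\le2$, and*

$$\max_{r\ge1}\nu(r)=\nu\big(1+1/\sqrt2\big)=\frac{6-\sqrt2}{4}.$$

Table 1 compares the bounds.

**Table 1: Bounds on ν(r)**

| r | BMM bound (1.2) | Theorem 1 | Example |
|---|---|---|---|
| 3/2 | 1.2857 | 1.1429 | 1.1429 |
| 1 + 1/√2 | 1.3204 | 1.1464 | 1.1464 |
| 2 | 1.3333 | 1.1429 | 1.1429 |
| 3 | 1.2857 | 1.1333 | 1.1176 |

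## 3. Unrelated Costs and General Overlays

### 3.1 HND problems with unrelated costs

BMM's Theorem 3 shows that $Z^*\le2Z^{LP}$ for every HND instance with unrelated costs, and their Section 2.4.2 gives an instance with ratio 3/2. We extend that instance by making each path return many times to the same two clusters.

Fix $k\ge1$. Join nodes 1 and 2 by 2k internally disjoint paths $P_1,\dots,P_{2k}$. Each path has 2k edges, and each of these edges has primary and secondary cost 1. Number the positions along each path from 0 to 2k. Let $V_i$ be the set of nodes in odd positions on $P_i$, and let $V_0$ contain all the remaining nodes, including 1 and 2. Every edge of $P_i$ joins $V_0$ to $V_i$. Inside each of $V_0,V_1,\dots,V_{2k}$, add a spanning tree of auxiliary edges with secondary cost 0 and primary cost 4k.

For each j = 1, …, 2k, the auxiliary edges together with the j-th edge of every path form a spanning tree. Let x be the average of these trees, and let y be the average of the paths. Both equal 1/(2k) on every path edge. So (x,y) is feasible, and $Z^{LP}\le2k$.

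A design that upgrades an auxiliary edge costs at least 4k. Any other design upgrades some $P_i$, and it needs one more unit-cost edge for each of the 2k−1 sets $V_j$ with $j\ne0,i$. Hence $Z^*\ge4k-1$. Letting k grow gives the following result.

**Theorem 3:**
*For the HND problem with unrelated costs, the supremum of $Z^*/Z^{LP}$ is exactly 2.*

### 3.2 General overlays with proportional costs

With proportional costs, BMM's general model minimizes $ax+t\,ay$ over $x\in X$, $y\in Y$, and $y\le x$, where $X\subseteq Y$. Bound (1.2) applies when both subproblem relaxations are exact and the *completion cost multiplier* is 1. The latter condition means that every overlay solution extends to a base solution at an extra cost no greater than the optimal base cost.

Fix r > 1. Take a center node and k outer nodes, and join each outer node to the center by a **bundle** of k parallel edges of cost 1/k. Attach one more node to the center by a pendant edge of cost 1/t. Let X consist of the edge sets that contain a spanning tree. Let Y consist of the edge sets that contain a spanning tree or a complete bundle. Relax each set to its convex hull. These relaxations are exact, and adding an MST completes any overlay.

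Let y equal 1/k on every bundle edge, and let x be y plus the pendant edge. Then y is an average of bundles and x is an average of spanning trees. The LP value is therefore at most $t+1+1/t$.

An integer solution whose overlay contains a spanning tree costs at least $r(1+1/t)=t+2+1/t$. One whose overlay contains a bundle costs at least $r+(k-1)/k+1/t=t+2+1/t-1/k$. Since $t+1+1/t=(r^2-r+1)/(r-1)$, letting k grow proves the next theorem.

**Theorem 4:**
*For general overlay problems with proportional costs, exact subproblem relaxations, and completion cost multiplier 1, the bound $1+(r-1)/(r^2-r+1)$ is tight for every r > 1, even when the base subproblem is an MST problem. In particular, 4/3 is tight at r = 2.*

## 4. Concluding Remarks

Linking exact tree and path relaxations loses, in the worst case, a factor of exactly (6−√2)/4 under proportional costs and exactly 2 under unrelated costs. Theorem 4 shows why the first result needs an argument specific to paths: the hypotheses of the general overlay model do not support any bound below 4/3.

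Three questions remain open. First, for r > 2 we have only bracketed ν(r), between $1+(r-1)/(2r^2-1)$ and $1+(r-1)/(r^2+3r-3)$. Second, our labels come from Brouwer's theorem, so the proof bounds the LP gap without supplying a polynomial-time rounding procedure. Can such labels be computed efficiently? Third, Theorem 1 also holds for every relaxation stronger than [LP], but the example of Section 2.7 need not remain feasible for such a relaxation. The exact gap of directed formulations, which orient the tree and the path consistently, may therefore be smaller.
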